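# Coarse-to-Fine Subsets for Exact Wasserstein-$p$ Transport Between Images Need Nearly Quadratic Size in the Worst Case

Claude

*Autonomous unpublished manuscript*

## Abstract

*A multi-scale solver can reach linear cost by choosing a subset of pixel pairs from the half-resolution images and solving the transport problem on that subset. We ask how large the subset must be, in the worst case over images with $N$ pixels, to contain an optimal plan. First, we show that $\Theta(N^2)$ pairs are needed in the plane for $1\le p<2$, and in every dimension $d\ge3$ for all $p\ge1$. In the plane with $p\ge2$, $\Omega(N^2/\log^4N)$ pairs are needed. These bounds hold even if the target image is known exactly, and the examples use $O(\log N)$ bits per pixel. Second, we show that a deterministic choice of $O(N)$ pairs leaves a worst-case relative error that does not vanish with the resolution. Finally, for planar images with $p\ge2$, we prove that truncating the stabilized kernel with optimal coarse potentials needs exactly $\Theta(N^2/(\log N)^{4/p})$ pairs in the worst case.*

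## 1. Introduction

The optimal transport (OT) problem between two images with $N$ pixels has $N^2$ variables, but some optimal plan uses fewer than $2N$ of them. Multi-scale methods [6, 9, 12, 13] exploit a solution at lower resolution to find this plan.

The M3S algorithm of Chen, Li and Lu [3] relies entirely on the lower resolution. It starts each level from the children of the coarse support and afterwards only deletes pairs. Its convergence theorems assume that the retained subset contains an optimal plan. Its experiments show linear cost for gray images with $1\le p\le2.5$, and it is also applied to three-dimensional color histograms. One would like to remove the assumption by choosing the subset more generously, for example by dilating the coarse support or lowering a truncation threshold.

Other work avoids the assumption or verifies it under extra conditions. Shielding [12] adds pairs after examining the fine problem. Gerber and Maggioni [6] compare costs across levels. Maggioni [8] certifies the cost of a refined plan, and notes that a discarded block may contain a useful pair. Xia, Ding, Liang and Zhang [16, Corollary B.3] prove that inherited potentials recover the fine support under a margin condition. These results leave open how large a subset must be for arbitrary images.

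This paper shows that almost nothing can be discarded in the worst case. Our contributions are as follows. Firstly, we construct images with identical coarse data whose optimal plans together occupy a constant fraction of all pairs, or an inverse polylogarithmic fraction when $d=2$ and $p\ge2$. Secondly, we derive an error bound for subsets of linear size. Thirdly, we determine the worst-case cost of kernel truncation for every $d\ge2$ and $p\ge1$. In particular, the logarithmic saving in the plane is real, and it begins exactly at $p=2$.

The construction adapts the idea of Whitney's function that varies along an arc of critical points [15]; see also [4, 11]. Ford [5] studies the related question of how connected supports constrain optimal potentials. Our upper bound combines the cycle argument used for arc fixing [7, 14] with Minty's coordinates [10], which are used in [2] to control nearly tight pairs.

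Section 2 gives the definitions. Section 3 states the lower bound and Section 4 treats truncation. Section 5 discusses the consequences for M3S, and Section 6 concludes. The longer proofs are in the Appendix.

## 2. Discrete Optimal Transport and Coarse Data

**Notations.** Fix $d\ge2$ and $p\ge1$. For even $n$, let $X=\{0,\dots,n-1\}^d$ and $N=n^d$. The cost is $c(x,y)=|x-y|^p$, with the Euclidean norm. Constants, including those in $\lesssim$ and $\asymp$, depend only on $d$ and $p$. An *image* is a nonnegative function on $X$. The two images $\mu,\nu$ have equal positive mass, which we do not normalize. Pixels of $\operatorname{spt}\mu$ are *sources* and pixels of $\operatorname{spt}\nu$ are *sinks*.

### 2.1. Restricted Optimal Transport

Let $L(\mu,\nu)$ be the minimum of $\langle c,\pi\rangle$ over couplings $\pi$ of $\mu$ and $\nu$. For $\mathcal N\subset X\times X$, let $L^{\mathcal N}(\mu,\nu)$ be the minimum over couplings supported in $\mathcal N$, or $+\infty$ if there is none.

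Potentials $\alpha$ on the sources and $\beta$ on the sinks have *slack* $\sigma(x,y)=c(x,y)-\alpha(x)-\beta(y)$. They are *feasible* if $\sigma\ge0$, and a pair is *tight* if its slack is zero. If a coupling uses only tight pairs of feasible potentials, then both are optimal. For optimal potentials, every coupling satisfies

$$\langle c,\pi\rangle-L(\mu,\nu)=\langle\sigma,\pi\rangle. \tag{1}$$

**Definition 1 (Forced Pair).** *A pair is forced for $(\mu,\nu)$ if it lies in the support of every optimal plan.*

### 2.2. Subsets Chosen from Coarse Data

The *blocks* are the sets $2k+\{0,1\}^d\subset X$ with $k\in\mathbb Z^d$. We write $\bar x$ for the block of $x$, and $\bar\mu,\bar\nu$ for the block masses.

**Definition 2 (Safe Subset).** *A subset $\mathcal N$ is safe for $(\bar\mu,\bar\nu)$ if $L^{\mathcal N}=L$ for all images with these block masses. Let $S(n)$ be the maximum, over $(\bar\mu,\bar\nu)$, of the size of the smallest safe subset.*

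Safety asks for only one optimal plan. It is weaker than the hypothesis of [3], which asks for the optimal plan of maximal entropy. Our lower bounds also allow more information than block masses.

**Definition 3 (Subset Rule).** *A subset rule chooses $\mathcal N$ from the whole image $\nu$ and from the mass and centroid of $\mu$ in each block. Its running time is unrestricted.*

## 3. Lower Bounds for Arbitrary Subsets

Put

$$\Phi=\begin{cases}N,& d\ge3\text{ or }p<2,\\ N/\log^2N,& d=2\text{ and }p\ge2.\end{cases}$$

**Theorem 1.** *For all large even $n$ there are sets $A,B\subset X$ with $|A|,|B|\gtrsim\Phi$, an image $\nu$, and images $\mu^x$ for $x\in A$, such that:*

*(i) all pixel values are integers between $0$ and $(d+1)N^2$;*

*(ii) in each block, the mass and centroid of $\mu^x$ do not depend on $x$;*

*(iii) for each $x\in A$, the pair $(x,y)$ is forced for $(\mu^x,\nu)$ for at least half of the pixels $y\in B$. If $p>1$, this holds for all $y\in B$.*

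For $p>1$ the idea is electrical. Bright pixels form wires, along which mass moves in short steps. Shifting mass inside one block changes the potential drop along a wire by a constant, and the coarse data do not record the shift. To redirect transport across the image, we need a total drop comparable to the cost of a long jump. The wire must therefore be long, yet folded so that no jump bypasses it. A Whitney-type curve achieves this. With $2d$ such wires we can place a conical maximum of $\alpha$ at any chosen $x\in A$, and this one pixel then supplies all of $B$.

**Corollary 1.** *We have $S(n)\gtrsim\Phi^2$. If a randomized subset rule returns at most $\gamma\Phi^2$ pairs in expectation, then on some input its subset supports an optimal plan with probability $O(\gamma)$.*

*Proof.* The rule receives the same data for every $x\in A$. A subset $\mathcal N$ contains the forced pairs in (iii) for at most $2|\mathcal N|/|B|$ values of $x$. Average over $x$. ∎

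Placing many small copies side by side gives an error bound that is independent of the resolution.

**Corollary 2.** *There is a constant $C$ with the following property. Let $m\ge2$ and let $n\ge m^C$ be even. Every deterministic subset rule that returns at most $mN$ pairs has an input with $L>0$ and*

$$L^{\mathcal N}\ge(1+m^{-C})L.$$

**Remark 1.** Zero pixels are inessential in Theorem 1. Forced pairs remain forced when a sufficiently small constant is added to both images, because a limit of optimal plans is optimal. For $p=1$ the proof allows any constant to be added, so the contrast can be arbitrarily close to one.

## 4. Truncating the Stabilized Kernel

Following [3], give two blocks the cost $\bar c(P,Q)=\min_{x\in P,y\in Q}c(x,y)$. Let $\bar\alpha,\bar\beta$ be optimal potentials for $(\bar\mu,\bar\nu,\bar c)$, defined and feasible on all blocks.

**Definition 4 (Truncated Subset).** *Set*

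$$\bar\sigma(x,y)=c(x,y)-\bar\alpha(\bar x)-\bar\beta(\bar y)\ge0,\qquad \mathcal N_t=\{(x,y):\bar\sigma(x,y)\le t\}.$$

*Let $T(n)$ be the maximum, over coarse images and their optimal potentials, of the size of the smallest safe $\mathcal N_t$.*

The set $\mathcal N_t$ consists of the entries of the stabilized kernel $e^{-\bar\sigma/\varepsilon}$ of [3, 13] that are at least $e^{-t/\varepsilon}$. Clearly $S(n)\le T(n)\le N^2$. Corollary 1 therefore determines the order of both quantities unless $d=2$ and $p\ge2$.

**Theorem 2.** *Let $d=2$, $p\ge2$, and let $n$ be large and even.*

*(i) For all coarse images and all optimal potentials, $\mathcal N_t$ is safe for $t=Cn^p/\log^2n$. It has $O(N^2/(\log N)^{4/p})$ elements.*

*(ii) There are coarse images for which, whichever optimal potentials are used, every safe $\mathcal N_t$ satisfies $t\gtrsim n^p/\log^2n$ and $|\mathcal N_t|\gtrsim N^2/(\log N)^{4/p}$.*

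Classical arc fixing [7, 14] does not give (i). It multiplies the cost perturbation, of order $n^{p-1}$, by the number of pixels. The resulting threshold exceeds every cost.

## 5. Consequences for the Multi-Scale Scheme

Table 1 collects the results.

*Table 1. Worst-case number of pairs needed to retain an optimal plan.*

| Setting | Arbitrary subset, $S(n)$ | Truncation, $T(n)$ |
|---|---|---|
| $d=2$, $1\le p<2$ | $\Theta(N^2)$ | $\Theta(N^2)$ |
| $d=2$, $p\ge2$ | $\Omega(N^2/\log^4N)$ and $O(N^2/(\log N)^{4/p})$ | $\Theta(N^2/(\log N)^{4/p})$ |
| $d\ge3$, $p\ge1$ | $\Theta(N^2)$ | $\Theta(N^2)$ |

With the dyadic hierarchy, M3S computes its finest subset from coarse data and never enlarges it. It is therefore a subset rule. No choice of parameters can make it both linear in size and exact on all images. The same is true of every variant that enlarges the subset using only coarse data.

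These are asymptotic worst-case statements. They do not contradict the conditional theorems or the measurements of [3]. For $p>1$ the examples use a range of intensities that grows with $N$. The bounds also do not restrict solvers that insert pairs after examining the fine problem [8, 12, 13, 16]. They show that an exact sparse solver needs such access.

## 6. Conclusion

In the worst case, the half-resolution images exclude at most a constant fraction of the pixel pairs. The only exception for $d\ge2$ is the plane with $p\ge2$, where the saving is polylogarithmic. There we found the exact order for kernel truncation. The exact power of the logarithm for arbitrary subsets remains open.

## Appendix A. Proof of Theorem 1

### A.1. Two Kinds of Blocks

Call $z\in\mathbb Z^d$ *black* if $\sum_i z_i\equiv d\pmod 2$, and *white* otherwise. Fix a positive integer $J$. In both kinds of block, $\nu=dJ$ on the white pixels and $\nu=0$ on the black pixels.

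- In a *conducting* block, $\mu=dJ$ on the black pixels and $\mu=0$ on the white pixels.
- In a *resisting* block, $\mu=\nu$.

Since $d\ge2$, the two kinds have the same mass and centroid. The *rest plan* sends $J$ from each black pixel of a conducting block to each of its $d$ neighbors in that block. In a resisting block it leaves the mass in place.

Suppose that all pairs of the rest plan are tight. A *route* is a simple path in the bipartite graph of sources and sinks. It moves from sources to sinks along tight pairs, and from sinks back to sources along pairs of the rest plan. Pushing mass along a route adds it on the forward pairs and subtracts it on the backward pairs. Each rest pair carries at least $J$, so a total of $J$ can be pushed along any collection of routes.

We use the following observation.

**(R)** *In a face-connected union of conducting blocks in which all neighboring black–white pairs are tight, there is a route from any pixel to any other.*

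Indeed, each edge inside a block can be traversed in both directions. Moreover, each face of a block contains a black pixel, whose neighbor across that face is white.

### A.2. The Case $p=1$

Let $k=2\lfloor n/4\rfloor$. Let $A$ consist of the pixels whose coordinates are all odd and less than $k$. These pixels are black. Put $B=\{k,\dots,n-1\}^d$ and $J=|B|$.

Given $x\in A$, make the blocks in $W=\prod_i[0,x_i]$ conducting and all other blocks resisting. Add $J$ to $\mu$ at $(1,\dots,1)$, and add $1$ to $\nu$ on each pixel of $B$. This gives (i) and (ii).

Let $f(z)$ be the distance from $z$ to the black pixels of $W$. The potentials $\alpha=-f$ and $\beta=f$ are feasible. All rest pairs and all neighboring black–white pairs in $W$ are tight. For $y\in B$, the pixel $x$ is the unique nearest point of $W$, so $(x,y)$ is tight too. By (R), we can push the extra mass to $x$ and distribute it over $B$. Hence the potentials are optimal.

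Let $y\in B$, let $z$ be a source, and let $b$ be a black pixel of $W$ nearest to $z$. Then

$$\sigma(z,y)=|b-z|+|z-y|-|x-y|. \tag{2}$$

This vanishes only if $b=x$ and $z$ lies on the segment $[x,y]$. If the coordinates of $y-x$ have greatest common divisor one, this means $z\in\{x,y\}$. Since $\nu(y)=\mu(y)+1$, the pair $(x,y)$ is then forced.

The fraction of $y\in B$ for which the divisor exceeds one is at most

$$\sum_{\ell\le n,\ \ell\text{ prime}}\Big(\frac1\ell+\frac2n\Big)^2\le0.46+o(1).$$

This proves (iii).

For later use, a nonzero value of (2) is an algebraic integer of degree at most $8$ whose conjugates are $O(n)$. Its norm is a nonzero integer, so the value is at least $n^{-8}$ for large $n$.

### A.3. Normalizing the Cost for $p>1$

Put $q=\min(p,2)$. We work in the ball of radius $\epsilon n$ about the origin, and translate into $X$ by an even vector at the end. The constants $\kappa,M,s$ below are fixed before $\epsilon$. We write $o(1)$ for quantities that become uniformly small when $\epsilon$ is chosen small and then $n$ large.

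If $p\le2$, put $D=0$, $a=1$ and $h(w)=h_0(w)=|w|^p$.

If $p>2$, we shall translate the finished image $\nu$ by $D=2\lfloor n/8\rfloor(1,\dots,1)$. With $G(w)=|D+w|^p$, define

$$a=\frac{G(e_1)+G(-e_1)}2-G(0),\qquad b=\frac{G(e_1)-G(-e_1)}2,$$

$$h(w)=\frac{G(w)-G(0)-b\sum_iw_i}{a},\qquad h_0(w)=\frac{|w|^2+\theta(\sum_iw_i)^2}{1+\theta},$$

where $\theta=(p-2)/d$. Here $a\asymp n^{p-2}$, and $h_0$ is the normalized Hessian form of $G$ at $0$.

In both cases, $c(x,y+D)$ equals $a\,h(y-x)$ plus a function of $x$ and a function of $y$. We may therefore use the cost $h(y-x)$, which divides all slacks by $a$.

We have $h(0)=0$ and $h(\pm e_i)=h_0(\pm e_i)=1$. The function $h_0$ is even, $C^1$, homogeneous of degree $q$, and positive away from $0$. The vectors $\nabla h_0(e_i)$ are linearly independent. For $|w|\le2\epsilon n$,

$$h(w)=(1+o(1))h_0(w)\ \text{ if }|w|\ge1,\qquad \nabla h(w)=\nabla h_0(w)+o(1)(1+|w|)^{q-1}. \tag{3}$$

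For $p>2$ this is Taylor's formula, since the third derivatives of $G$ are $O(n^{p-3})$ there.

Let $\chi$ be the indicator of the black pixels, and put

$$\omega(x,y)=h(y-x)-\chi(x)+\chi(y).$$

Then $\omega(x,y)=0$ if $x=y$, or if $x$ is black and $y$ is a neighbor of $x$. For all other pairs,

$$\omega(x,y)\ge\kappa|x-y|^q \tag{4}$$

with a constant $\kappa>0$. Only the case of black $x$ and white $y$ needs comment. There $w=y-x$ has odd coordinate sum and $|w|^2\ge3$. So $h_0(w)$ exceeds $1$ by a fixed amount, and (3) applies.

### A.4. A Long Wire Without Shortcuts

**Lemma 1.** *For each $k\ge0$ there is a simple lattice path, contained in a box and joining two opposite corners, with $3^k$ marked edges. At most $|u-v|^q$ marked edges lie between any two of its vertices $u,v$. The sides of the box are $O(3^{k/q})$ if $q<d$, and $O((k+1)3^{k/2})$ if $q=d=2$.*

*Proof.* Start with one marked edge, allowing degenerate boxes. To pass from $k-1$ to $k$, take the next coordinate axis in cyclic order. Place three copies of the box along it, with gaps $g_k=\lceil3^{k/q}\rceil$. Reflect the middle copy in all other coordinates. Consecutive copies now have facing endpoints, which we join by straight unmarked segments.

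Suppose that $u,v$ lie in the union of one copy and its adjacent segments. The nearest-point projection onto that copy's box collapses each segment to an endpoint. It preserves the number of marks between $u$ and $v$ and does not increase their distance, so induction applies. Any other two vertices are separated by a full gap, and $g_k^q\ge3^k$.

Finally, each side is $O\big(\sum_{j\le k}3^{j/q}3^{(k-j)/d}\big)$. ∎

### A.5. The Network and Its Potentials

Let $r$ be a large integer. Take the path of Lemma 1 with the least $k$ such that $\kappa3^k\ge r^q$. Let $\ell$ be the maximum of $r$ and the sides of its box. Let $M\ge2$ be a large integer constant.

The *ground* is the grid graph on the surface of $[-2M\ell,2M\ell]^d$. For each $e\in\{\pm e_1,\dots,\pm e_d\}$ we form an *arm* with three parts:

1. a straight *lead* from $re$ to $M\ell e$;
2. a copy of the path starting at $M\ell e$, with $e$-coordinate in $[M\ell,(M+1)\ell]$ and the other coordinates in $[-\ell,\ell]$;
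3. a straight segment in direction $e$ from the end of that path to the ground.

Distinct arms are at distance at least $r$. By the projection argument, the bound on marks in Lemma 1 holds along each whole arm.

Fix an even integer $s\ge2\sqrt d$ with $\kappa s^q\ge153$, and put $R=2sr$. Replace each vertex $u$ by the block $2su+\{0,1\}^d$. Replace each edge by the straight *row* of $s+1$ blocks joining its endpoints. Choose $r$ as large as possible so that this network lies in the ball of radius $\epsilon n$. For fixed $\epsilon$, Lemma 1 gives

$$R^d\gtrsim\Phi. \tag{5}$$

A marked edge may be *switched on*, which makes the middle block of its row resisting. All other network blocks are conducting.

**The drop across one edge.** Orient a switched-on row toward the ground. A *chain* starts at a source before the middle block, and all its intermediate points are white pixels of the middle block. Its cost is the sum of $\omega$ over its steps. The *drop* $\delta$ is the least cost of a chain ending at a sink of the row after the middle block.

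A chain of cost zero ends within distance $1$ of its start, whereas crossing the middle block requires distance $3$. A single straight step of length $3$ costs at most $9$. Hence

$$\kappa\le\delta\le9.$$

Set $g=0$ before the middle block and $g=\delta$ after it. At a white pixel of the middle block, let $g$ be the minimum of $\delta$ and the cost of a cheapest chain ending there. For every source $x$ and sink $y$ of the row,

$$g(y)-g(x)\le\omega(x,y). \tag{6}$$

This is clear if $g(x)=\delta$ or if $y$ precedes the middle block. Otherwise, append $y$ to a cheapest chain ending at $x$, which is the trivial chain if $x$ precedes the middle block. Along a chain attaining $\delta$, the inequalities (6) sum to an equality, so each is an equality.

**Levels.** For a vertex $u$, let $F(u)$ be the total drop of the switched-on edges between $u$ and the ground. We only use settings with $F\le r^q$. Then all vertices satisfy

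$$|F(u)-F(v)|\le9|u-v|^q. \tag{7}$$

On one arm this follows from Lemma 1. For any other pair, either both levels vanish or $|u-v|\ge r$.

Extend $F$ to the network pixels that carry mass. On a switched-on row it is the level of the first endpoint minus $g$. On any other row it is constant. Put $\alpha=F+\chi$ and $\beta=-F-\chi$, so that

$$\sigma(x,y)=\omega(x,y)-F(x)+F(y).$$

**Lemma 2.** *These potentials are feasible, and the rest plan is tight. There is a route from every sink of a lead to every sink of the ground.*

*Proof.* For feasibility, by (6) we may assume that $x,y$ share no row and that $F(x)>F(y)$. Divide the lowest corners of their blocks by $2s$. This gives points on two distinct unit edges, at some distance $\rho$.

If the edges are disjoint, then $\rho\ge1$. If they share a vertex, one of the two points is at distance at least $1/2$ from it, since the levels differ. The edges meet at an angle of at least $90^\circ$, so $\rho\ge1/2$. Applying (7) to the nearest endpoints gives

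$$F(x)-F(y)\le18+9(\rho+1)^q\le153\rho^q.$$

Also $|x-y|\ge2s\rho-\sqrt d\ge s\rho>1$. Thus (4) gives $\omega(x,y)\ge153\rho^q$.

Rest pairs have $\omega=0$ and equal levels, so they are tight. Observation (R) provides routes within each conducting stretch, where the level is constant. A chain attaining $\delta$ provides a route across each resisting block. ∎

### A.6. Selecting the Supplier

Let $A$ be the set of lattice points with $|x|\le\epsilon R$. It is disjoint from the network, and $|A|\gtrsim\Phi$ by (5). Put $\mu=|A|$ and $\nu=1$ on $A$. Set $J=|A|^2-|A|$, and add $J$ to $\nu$ at one fixed sink of the ground, the *drain*. The total masses agree. In the translated image $\nu$, the set $B$ is $A+D$.

Only the switches will depend on the chosen pixel $x^*\in A$. Hence (i) and (ii) hold.

**Setting the switches.** For $x\in A$, let $\psi_e(x)$ be the minimum of $h(y-x)$ over the sinks $y$ of lead $e$. These sinks have the form $te+O(1)$ with $t\ge R$, and (3) gives $h(y-x)=(1+o(1))t^q$. Therefore

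$$\psi_e(x)=(1+o(1))R^q,$$

and a minimizer $y_e$ for $x^*$ satisfies $y_e=Re+o(R)$.

Let $K=\max_e\psi_e(x^*)$. Then $0\le K-\psi_e(x^*)=o(R^q)$, which is less than $r^q=(R/2s)^q$. The available drops on each arm sum to at least $r^q$, and each is at most $9$. Switching them on one at a time, we can make the level $\lambda_e$ of lead $e$ satisfy

$$K-9\le\lambda_e+\psi_e(x^*)\le K. \tag{8}$$

In particular $F\le r^q$, as required.

**The source potential.** For $x\in A$, define

$$\alpha(x)=\min_e\big(\lambda_e+\psi_e(x)\big).$$

Then $(1-o(1))R^q\le\alpha(x)\le2R^q$. This potential is feasible against the sinks of the leads, and each $x$ is tight with one of them. Every other network sink has $\beta\le0$ and is at distance at least $(M-1)R$ from $A$. For large $M$ its cost exceeds $2R^q$, so these constraints hold too.

By (8), (3) and the mean value theorem, for every $e$,

$$\alpha(x)\le K+h(y_e-x)-h(y_e-x^*)=K-R^{q-1}\langle\nabla h_0(e)+o(1),\,x-x^*\rangle.$$

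The vectors $\nabla h_0(e)$ form a symmetric spanning set. Hence, for a constant $\kappa'>0$ independent of $\epsilon$,

$$\alpha(x)\le\alpha(x^*)+9-\kappa'R^{q-1}|x-x^*|. \tag{9}$$

**The sink potential.** For $y\in A$, put $\beta(y)=h(y-x^*)-\alpha(x^*)$, so that $(x^*,y)$ is tight. Since $q>1$, we have $|\nabla h|=o(R^{q-1})$ on the ball of radius $2\epsilon R$. For $x\in A\setminus\{x^*\}$ and large $n$, inequality (9) gives

$$\sigma(x,y)\ge\tfrac12\kappa'R^{q-1}-9\ge1.$$

For a network source $x$ we have $\alpha(x)\le r^q+1$, while $\beta(y)\le-(1-o(1))R^q$. So again $\sigma(x,y)\ge1$. The potentials are therefore feasible.

**The plan.** Start from the rest plan. Send one unit from $x^*$ to each sink in $A$. Send the mass of every other source in $A$ to a tight sink of a lead. This surplus totals $J$, and Lemma 2 lets us push it to the drain.

The result is a coupling on tight pairs, so the potentials are optimal. Each sink in $A$ has $x^*$ as its only tight source. This proves (iii) and completes the proof of Theorem 1. ∎

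## Appendix B. Proof of Corollary 2

**Lemma 3.** *Suppose that an instance consists of clusters of diameter at most $\Delta$, where $\Delta\ge1$. Suppose that they are at mutual distance at least $3\Delta$, and that each has equal source and sink mass. Then optimal potentials of the clusters, shifted by constants, are optimal for the whole instance and have slack at least $1$ between clusters. The same holds for $\bar c$ when the clusters are unions of blocks.*

*Proof.* Every source has a tight partner, so $\alpha$ varies by at most $\Delta^p$ within a cluster. Shift $\alpha$ and $\beta$ by opposite constants so that $\min\alpha=0$. Then $\alpha,\beta\le\Delta^p$, and the slack between clusters is at least $(3^p-2)\Delta^p\ge1$. ∎

Apply Theorem 1 with side $n_0$. For a suitable constant $C_1$, we can place $k\ge2N/(C_1n_0^d)$ block-aligned copies in $X$, separated as in Lemma 3. Choose $n_0\le m^{O(1)}$ large enough that $|A||B|/2>C_1mn_0^d$.

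The rule returns the same $\mathcal N$ whichever $x$ is chosen in each copy. At least half of the copies contain at most $2mN/k<|A||B|/2$ pairs of $\mathcal N$. In each such copy, choose $x$ so that one of the forced pairs $(x,y)$ found in Appendix A is missing.

A coupling supported in $\mathcal N$ must then bring at least one unit to $y$ through pairs of slack at least $n_0^{-8}$. This follows from A.2 for $p=1$, from A.6 for $p>1$, and from Lemma 3 for sources in other copies. By (1),

$$L^{\mathcal N}-L\ge\tfrac12kn_0^{-8}.$$

On the other hand, $0<L\le k\,n_0^{O(1)}$ by Theorem 1. ∎

## Appendix C. Proof of Theorem 2

### C.1. A Packing Estimate

We need a quantitative, discrete form of the planar Sard theorem for $C^{1,1}$ functions. See [1] for the qualitative theorem and [17] for the study of near-critical values.

**Lemma 4.** *If $z_1,\dots,z_m\in\mathbb R^2$ satisfy $|z_i-z_j|^2\ge|i-j|$, then their diameter $\Delta$ satisfies $\Delta^2\gtrsim m\log^2m$.*

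*Proof.* We may assume $m\ge3$. For $x\in\mathbb R^2$, let $i(x)$ be the least index of a nearest point, and put $\rho(x)=|x-z_{i(x)}|$. Define

$$E(j,r)=\{x:\rho(x)<r,\ |i(x)-j|<r^2\},$$

$$f(x)=\max_i\big(r^2-|i-j|-8|x-z_i|^2\big)_+.$$

Suppose that $f(x)>0$ and that $i$ attains the maximum. Then

$$|i-i(x)|\le|z_i-z_{i(x)}|^2\le4|x-z_i|^2,$$

which implies $x\in E(j,r)$. Comparing $i$ with the competitor $i(x)$ also gives $|x-z_i|^2\le2\rho(x)^2$. Hence $|\nabla f|\le16\sqrt2\,\rho\,\mathbf 1_{E(j,r)}$ almost everywhere.

On $E(j,r/4)$ we have $f\ge7r^2/16$. The planar Sobolev inequality $\|f\|_2\le\|\nabla f\|_1$, valid for compactly supported Lipschitz functions, yields

$$r^2\sqrt{\operatorname{area}E(j,r/4)}\le52\int_{E(j,r)}\rho. \tag{10}$$

Put $r_k=4^k$. Call an integer $j$ admissible for $k$ if $[j-r_k^2,j+r_k^2]\subset[1,m]$. Let $v_k$ be the minimum of $r_k^{-2}\operatorname{area}E(j,r_k)$ over such $j$. Since $E(j,1)$ contains an open disc of radius $1/2$, we have $v_0\ge\pi/4$.

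Fix $j$ admissible for $k$, and let $1\le l\le k$. The interval $(j-r_k^2,j+r_k^2)$ contains $r_k^2/r_l^2$ disjoint open intervals of length $2r_l^2$, with centers $j'$ admissible for $l$. The sets $E(j',r_l)$ are disjoint subsets of $E(j,r_k)$. Summing (10) over them gives

$$\int_{E(j,r_k)}\frac{\rho}{r_l}\,\mathbf 1_{\rho<r_l}\ge\frac{r_k^2\sqrt{v_{l-1}}}{208}.$$

Now sum over $l$ and use $\sum_l(\rho/r_l)\mathbf 1_{\rho<r_l}\le4/3$. We obtain

$$v_k\ge\frac1{300}\sum_{l<k}\sqrt{v_l}.$$

By induction, $v_k\ge((k+1)/1200)^2$.

Take the largest $k$ with $2r_k^2+1\le m$. Then an admissible set $E(j,r_k)$ has area $\gtrsim m\log^2m$. It lies in a disc of radius $\Delta+r_k\le2\Delta$, because $\Delta^2\ge m-1$. ∎

### C.2. The Upper Bound

**The threshold.** Let $\mu,\nu$ have the given block masses. Split an optimal coarse plan among the pixels in proportion to their masses. This gives a coupling $\pi'$ of $\mu$ and $\nu$. On its support,

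$$\bar\sigma=c-\bar c\le\tau,\qquad\text{where }\tau\asymp n^{p-1}.$$

Let $\pi$ be an optimal fine plan, and let $\alpha,\beta$ be optimal fine potentials with slack $\sigma$. Fix $(x_0,y_0)\in\operatorname{spt}\pi$. Sending $\pi$ forward and $\pi'$ backward is a circulation. So there is a cycle with

$$(x_i,y_i)\in\operatorname{spt}\pi,\qquad(x_{i+1},y_i)\in\operatorname{spt}\pi',\qquad x_k=x_0.$$

Write $u_i=\alpha(x_i)-\bar\alpha(\bar x_i)$ and $\rho_i=\bar\sigma(x_i,y_i)\ge0$. We must bound $\rho_0$, and may assume $\rho_0>\tau$.

The definitions give

$$u_j-u_i=\rho_j-\bar\sigma(x_i,y_j)+\sigma(x_i,y_j).$$

Consequently,

$$u_{i+1}-u_i\le\tau-\rho_i,\qquad u_j-u_i\le\rho_j+\sigma(x_i,y_j). \tag{11}$$

Since $p\ge2$, the Hessian of $c(\cdot,y)$ on the square is bounded by some $\Lambda\asymp n^{p-2}$. Put $\xi_i=\nabla_xc(x_i,y_i)$ and $z_i=x_i-\xi_i/(2\Lambda)$. Then $|z_i|=O(n)$. Tightness of the pairs $(x_i,y_i)$ and Taylor's formula give

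$$\sigma(x_i,y_j)+\sigma(x_j,y_i)\le\Lambda|x_i-x_j|^2-\langle\xi_i-\xi_j,x_i-x_j\rangle\le\Lambda|z_i-z_j|^2. \tag{12}$$

By (11), the sequence $u_i$ falls by at least $\rho_0-\tau$ in its first step. It then returns to $u_0$, rising by at most $\tau$ per step. Let $m=\lceil(\rho_0-\tau)/(3\tau)\rceil$. For each $l=0,\dots,m-1$, choose an index $i(l)$ with

$$u_{i(l)}\le u_1+3\tau l<u_{i(l)+1}.$$

By (11), $\rho_{i(l)}<\tau$, and $u_{i(l)}$ is less than $\tau$ below the level $u_1+3\tau l$. For $l\ne l'$, (11) and (12) give

$$3\tau|l-l'|-\tau\le|u_{i(l)}-u_{i(l')}|\le\tau+\Lambda|z_{i(l)}-z_{i(l')}|^2.$$

Thus the points $\sqrt{\Lambda/\tau}\,z_{i(l)}$ satisfy the hypothesis of Lemma 4. Their diameter is $O(\sqrt n)$, so $m\lesssim n/\log^2n$. Hence

$$\rho_0\le4\tau m\lesssim n^p/\log^2n.$$

**The size.** Take $(x,y),(x',y')\in\mathcal N_t$ with $x+y=x'+y'$. Put $w=y-x$ and $w'=y'-x'$. Since $\bar\sigma\ge0$,

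$$\begin{aligned}2t&\ge\bar\sigma(x,y)+\bar\sigma(x',y')-\bar\sigma(x,y')-\bar\sigma(x',y)\\&=|w|^p+|w'|^p-2\Big|\frac{w+w'}2\Big|^p\ \ge\ 2\Big|\frac{w-w'}2\Big|^p=2|x-x'|^p.\end{aligned}$$

The last inequality is Clarkson's inequality for $p\ge2$. There are fewer than $4N$ possible sums $x+y$, so $|\mathcal N_t|\le4N(2t^{1/p}+1)^2$. This proves (i).

### C.3. The Lower Bound

Place the example of Theorem 1 in a corner square of even side about $n/20$. Let $H$ be a square of the same size in the opposite corner, with $\mu=\nu=1$ on $H$. By Lemma 3, the forced pairs remain forced. So every safe $\mathcal N_t$ contains $A\times(A+D)$.

Choose $x,y\in A$ with $|x-y|\gtrsim n/\log n$. By A.3 and $\bar\sigma\ge0$,

$$\begin{aligned}2t&\ge\bar\sigma(x,y+D)+\bar\sigma(y,x+D)-\bar\sigma(x,x+D)-\bar\sigma(y,y+D)\\&=a\big(h(y-x)+h(x-y)\big)\gtrsim n^p/\log^2n.\end{aligned}$$

By Lemma 3 for $\bar c$, the identity on the blocks of $H$ is part of an optimal coarse plan. Hence all optimal coarse potentials satisfy $\bar\beta=-\bar\alpha$ there. Blocks sharing a side have $\bar c=1$, so $\bar\alpha$ differs by at most $1$ between them. For pixels $x,y\in H$ it follows that

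$$\bar\sigma(x,y)\le|x-y|^p+\|x-y\|_1\le3|x-y|^p.$$

Thus $\mathcal N_t$ contains all pairs in $H$ whose distance is at most a small multiple of $n/(\log n)^{2/p}$. There are $\gtrsim N^2/(\log N)^{4/p}$ such pairs. This proves (ii). ∎
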